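\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\bf Nested power-divergence copulas: A phase transition in the nesting condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a cluster of arbitrarily many variables with the power-divergence copula $C_{\lambda_1}$ can be nested inside another power-divergence copula, $C_{\lambda_0}$. The family is negatively ordered, and it is known to exist in every dimension for $\lambda\le-1$. Nevertheless, unlike in the classical Archimedean families, ordering the parameters is not enough. For $\lambda_1<\lambda_0<-1$, nesting in every dimension is shown to be equivalent to the non-negativity of an explicit difference of Wright functions. For each value of $\lambda_0/\lambda_1$, this holds exactly when $\lambda_1$ is at most a critical value. The critical value is not found in closed form, but it lies in $[-4/3,-5/4)$. Hence, in this parameter range, a cluster whose lower tail-dependence coefficient is at least $1/8$ can always be nested in every dimension, and one whose coefficient is at most $1/16$ never can. When nesting fails and the cluster is large enough, no joint distribution of any form has the required margins. For $-1.01\le\lambda_1<\lambda_0<-1$, the nested formula already fails in four dimensions. A separate exact criterion is given for $\lambda_0=-1$.
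\end{abstract}

\section{Introduction}\label{sec:intro}

Archimedean copulas describe the dependence in a random vector through one function of one variable \citep[Ch.~4]{Nelsen2006}. The price of this economy is exchangeability, which is seldom realistic when the variables fall into groups, as insurance losses do. The usual remedy is to nest one Archimedean copula inside another, so that dependence is stronger within groups than between them \citep{Joe1997,McNeil2008}.

A nested expression need not be a copula, so a family can only be used in this way once its nesting condition is known. For the completely monotone members of the Ali-Mikhail-Haq, Clayton, Frank, Gumbel, and Joe families, it is enough that the inner copula be more concordant than the outer one \citep{Hofert2008,Gorecki2017}. Further restrictions are known to arise when different families are mixed \citep[Table~2]{Gorecki2017}. \citet{Hering2010} interpreted the standard sufficient condition in terms of L\'evy subordinators, and \citet{Rezapour2015} weakened it for fixed dimensions.

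\citet{PearseBondell2025} observed that the convex functions defining the power divergences of \citet{Cressie1984} also generate Archimedean copulas. These \textit{power-divergence} (PD) copulas, $C_\lambda$, decrease in $\lambda$. Their upper tail-dependence coefficient is always $2-\sqrt2$, and their lower tail-dependence coefficient is $2^{1/(\lambda+1)}$ for $\lambda<-1$. Pearse and Bondell proved that $C_{-1}$ and $C_{-2}$ exist in every dimension, and they conjectured the same for all $\lambda\le-1$. \citet[Thm~4.5]{Salazar2026} proved the conjecture. Both papers treat exchangeable models only.

We ask which PD copulas can be nested in which others. To our knowledge, the question has not been raised before. The results above suggest that the answer should be $\lambda_1\le\lambda_0\le-1$, where $\lambda_1$ is the inner parameter and $\lambda_0$ is the outer one. This condition turns out to be necessary for nesting in every dimension, but not sufficient. For $\lambda_1<\lambda_0<-1$, we find an exact criterion, and we show that it has a single transition along each ray of the parameter plane. Nesting in every dimension is always possible if $\lambda_1\le-4/3$, and it is never possible if $\lambda_1\ge-5/4$, however close $\lambda_0$ is to $\lambda_1$. The failure cannot be repaired by a different construction, because the required margins are themselves incompatible. On the positive side, we obtain hierarchical PD copulas of any dimension and depth, with explicit L\'evy densities.

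Section~\ref{sec:background} collects the facts that we use. Section~\ref{sec:nested} states the main results. Section~\ref{sec:computing} gives the densities behind the stochastic representation, and Section~\ref{sec:discussion} discusses what remains open. All proofs are in the Supplement.

\section{Background}\label{sec:background}

\subsection{Completely monotone and Bernstein functions}\label{sec:cm}

A smooth function $f$ on $(0,\infty)$ is \textit{completely monotone} if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$. By Bernstein's theorem, this holds if and only if $f$ is the Laplace transform of a positive measure on $[0,\infty)$. A non-negative function with a completely monotone derivative is a \textit{Bernstein function}. Both classes are closed under finite pointwise limits, and the first is closed under products. If $g$ is a positive Bernstein function, then $f\circ g$ is completely monotone when $f$ is completely monotone, and it is a Bernstein function when $f$ is a Bernstein function. See \citet[Chs~1 and 3]{Schilling2012}.

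\subsection{Power-divergence copulas}\label{sec:pd}

For $x\in(0,1]$, the PD generator and its derivative are
\begin{equation}\label{eqn:phi}
\phi_\lambda(x)\equiv\frac{x^{\lambda+1}-x+\lambda(1-x)}{\lambda(\lambda+1)},\qquad \phi_\lambda'(x)=\frac{x^\lambda-1}{\lambda},
\end{equation}
with $\lambda=-1,0$ defined by continuity. In particular, $\phi_{-1}(x)=x-1-\log x$. We write $\psi_\lambda$ for the inverse of $\phi_\lambda$. When $\lambda>-1$, the value $\phi_\lambda(0)$ is finite, and $\psi_\lambda$ is set to zero from that point onwards. For any number of arguments, put
$$
C_\lambda(u_1,\dots,u_d)\equiv\psi_\lambda\big(\phi_\lambda(u_1)+\dots+\phi_\lambda(u_d)\big).
$$
This is a copula for every $d$ if and only if $\psi_\lambda$ is completely monotone \citep{Kimberling1974}. That fails for $\lambda>-1$, since $\psi_\lambda$ has a zero, and it holds for $\lambda\le-1$ \citep[Thm~4.5]{Salazar2026}.

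For $\lambda\le-1$, we therefore have $\psi_\lambda(t)=\E(e^{-tV})$ for a positive random variable $V$, called the \textit{frailty}. If $E_1,\dots,E_d$ are unit exponentials, independent of each other and of $V$, then $(\psi_\lambda(E_i/V))_{i\le d}$ has cumulative distribution function (CDF) $C_\lambda$ \citep{MarshallOlkin1988}.

\subsection{Nested Archimedean copulas}\label{sec:nac}

Consider a rooted tree whose leaves are variables and whose other nodes, the \textit{forks}, carry Archimedean generators. The associated \textit{nested function} is obtained by applying the copula at each fork to the values of its children. Suppose that all the generators have completely monotone inverses. The nested function is then a copula provided that, for each fork and each of its child forks, the parent's generator composed with the inverse of the child's generator is a Bernstein function. This is the \textit{sufficient nesting condition} \citep{Joe1997,McNeil2008}; see \citet[Thm~3.2]{Gorecki2017} for this form of it.

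\section{Nested power-divergence copulas}\label{sec:nested}

\subsection{Nestable and compatible pairs}

One may ask whether the nested formula is a copula, or only whether some distribution has the margins that the formula is meant to deliver.

\begin{definition}\label{def:nestable}
Let $\lambda_0,\lambda_1\in(-\infty,\infty)$.
\begin{itemize}
\item[(a)] The pair $(\lambda_0,\lambda_1)$ is \emph{nestable} if
\begin{equation}\label{eqn:nested}
C_{\lambda_0}\big(C_{\lambda_1}(u_1,\dots,u_n),v_1,\dots,v_l\big)
\end{equation}
is a copula for all $n\ge2$ and $l\ge1$.
\item[(b)] The pair is \emph{compatible} if, for every $n\ge2$, there is a random vector $(U_1,\dots,U_n,Y)$ such that $(U_1,\dots,U_n)$ has CDF $C_{\lambda_1}$ and each $(U_i,Y)$ has CDF $C_{\lambda_0}$.
\end{itemize}
\end{definition}

Taking margins shows that a nestable pair is compatible. The first result disposes of most of the parameter plane.

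\begin{proposition}\label{prop:necessary}
Every compatible pair satisfies $\lambda_1\le\lambda_0\le-1$.
\end{proposition}

Pairs with $\lambda_0=\lambda_1\le-1$ are nestable, since \eqref{eqn:nested} is then an exchangeable PD copula. It remains to study $\lambda_1<\lambda_0\le-1$.

\subsection{An exact criterion}

The function in the sufficient nesting condition is $h_{\lambda_0,\lambda_1}\equiv\phi_{\lambda_0}\circ\psi_{\lambda_1}$. For $\lambda_1<\lambda_0\le-1$, it is convenient to use the parameters
\begin{equation}\label{eqn:mq}
m\equiv-\frac1{\lambda_1+1}\in(0,\infty),\qquad q\equiv m(\lambda_0-\lambda_1)\in(0,1].
\end{equation}
For any $m>0$, $q\ge0$, and $w>0$, define
\begin{equation}\label{eqn:W}
W_m(q,w)\equiv\sum_{k=0}^\infty\frac{w^{(m+1)k+q-1}}{m^k\,k!\,\Gamma(mk+q)},\qquad
\Delta_{m,q}(w)\equiv W_m(q,w)-W_m(0,w),
\end{equation}
where $1/\Gamma(0)=0$. Apart from the factor $w^{q-1}$, the series is the entire function of \citet{Wright1933}, evaluated at $w^{m+1}/m$.

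\begin{theorem}\label{thm:criterion}
Let $\lambda_1<\lambda_0<-1$, with $m$ and $q$ as in \eqref{eqn:mq}. The following are equivalent:
\begin{itemize}
\item[(i)] $(\lambda_0,\lambda_1)$ is nestable;
\item[(ii)] $(\lambda_0,\lambda_1)$ is compatible;
\item[(iii)] $h_{\lambda_0,\lambda_1}$ is a Bernstein function;
\item[(iv)] $\Delta_{m,q}(w)\ge0$ for all $w>0$.
\end{itemize}
\end{theorem}

The implication from (iii) to (i) is the classical one. The implication from (ii) to (iii) shows that a single variable outside the cluster already forces the sufficient nesting condition, whatever form the joint distribution takes.

\subsection{The phase transition}

Three lemmas describe where the criterion holds. The first is a scaling property of the PD generators.

\begin{lemma}\label{lem:scaling}
Let $\lambda_1<\lambda_0\le-1$ and $c>1$. If $h_{\lambda_0,\lambda_1}$ is a Bernstein function, then so is $h_{c\lambda_0,c\lambda_1}$.
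\end{lemma}

The other two treat $\lambda_1=-4/3$ and $\lambda_1=-5/4$, which correspond to $m=3$ and $m=4$.

\begin{lemma}\label{lem:three}
For all $q\in(0,1]$ and $w>0$, we have $\Delta_{3,q}(w)>0$.
\end{lemma}

\begin{lemma}\label{lem:four}
For each $q\in(0,1]$, there is a $w>0$ with $\Delta_{4,q}(w)<0$.
\end{lemma}

Together, they give the main result.

\begin{theorem}\label{thm:transition}
There is a function $\Lambda:(0,1)\to[-4/3,-5/4)$ such that a pair with $\lambda_1<\lambda_0<-1$ is nestable if and only if
$$
\lambda_1\le\Lambda(\lambda_0/\lambda_1).
$$
Moreover:
\begin{itemize}
\item[(i)] If $\lambda_1<\lambda_0\le-1$ and $\lambda_1\le-4/3$, then $h_{\lambda_0,\lambda_1}$ is a Bernstein function, and the pair is nestable.
\item[(ii)] If $-5/4\le\lambda_1<\lambda_0<-1$, then the pair is not compatible.
\item[(iii)] For all $\rho$ sufficiently close to $1$, we have $\Lambda(\rho)<-1.3$. Hence $-4/3$ cannot be replaced by $-1.3$ in part (i).
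\end{itemize}
\end{theorem}

The lower tail-dependence coefficient of $C_{\lambda_1}$ is $2^{-m}$. Thus, part (i) covers clusters whose coefficient is at least $1/8$, and part (ii) covers those whose coefficient is positive and at most $1/16$. The theorem extends to trees of any depth.

\begin{corollary}\label{cor:trees}
Fix a finite rooted tree of forks, each carrying a PD generator with parameter less than $-1$. The nested function is a copula for every way of attaching leaves to the forks if and only if every (parent, child) pair of parameters is nestable. This holds, in particular, if the parameters are non-increasing away from the root and all of them, except possibly the root's, are at most $-4/3$.
\end{corollary}

\subsection{Failure in four dimensions}

Theorem~\ref{thm:transition}(ii) does not say how large the cluster must be before the obstruction appears. Near $\lambda=-1$, a cluster of three variables is enough to break the nested formula, and no smaller cluster does so.

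\begin{theorem}\label{thm:dimension_four}
(i) If $\lambda_1<\lambda_0\le-1$, then $C_{\lambda_0}(C_{\lambda_1}(u_1,u_2),v)$ is a copula. (ii) If $-1.01\le\lambda_1<\lambda_0<-1$, then $C_{\lambda_0}(C_{\lambda_1}(u_1,u_2,u_3),v)$ is not a copula.
\end{theorem}

\subsection{The boundary case $\lambda_0=-1$}\label{sec:boundary}

\citet{PearseBondell2025} expressed $\psi_{-1}$ through the Lambert W function. The series for that function \citep{Corless1996} gives
\begin{equation}\label{eqn:borel}
\psi_{-1}(t)=\sum_{j=1}^\infty\frac{j^{j-1}e^{-j}}{j!}\,e^{-jt}.
\end{equation}
The outer frailty is therefore integer-valued (it has a Borel distribution), and the criterion takes a different form. Define
$$
H_m(w)\equiv\frac{w^m}{\Gamma(m+1)}+\sum_{N=2}^\infty\frac{(w/m-1)^{N-2}(w/m-N)}{(N-1)!}\,\frac{w^{mN}}{\Gamma(mN+1)}.
$$

\begin{theorem}\label{thm:boundary}
Let $\lambda_1<-1$ and $m=-1/(\lambda_1+1)$. The pair $(-1,\lambda_1)$ is nestable if and only if it is compatible, and this holds if and only if $H_m(w)\ge0$ for all $w>0$. These conditions hold for $\lambda_1\le-4/3$, and they fail for $-1.1\le\lambda_1<-1$.
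\end{theorem}

\section{Computational aspects}\label{sec:computing}

The latent variables behind the nested PD copulas can be described by the series \eqref{eqn:W}, even though $\psi_\lambda$ has no closed form in general.

\begin{proposition}\label{prop:densities}
(i) For $\lambda<-1$ and $m=-1/(\lambda+1)$, the frailty of $C_\lambda$ has density
$$
\frac ms\,e^{-ms}\,W_m\big(m+1,ms/|\lambda|\big),\qquad s>0.
$$
(ii) Let $\lambda_1<\lambda_0\le-1$, with $m$ and $q$ as in \eqref{eqn:mq}. If $h_{\lambda_0,\lambda_1}$ is a Bernstein function, then
$$
h_{\lambda_0,\lambda_1}(t)=\int_0^\infty(1-e^{-ts})\,\nu(s)\,\d s,\qquad
\nu(s)\equiv\frac{m\,e^{-ms}}{|\lambda_0|\,s}\,\Delta_{m,q}\big(ms/|\lambda_1|\big).
$$
\end{proposition}

In the setting of part (ii), the construction of \citet{Hering2010} reads as follows. Draw the outer frailty $V_0$ from part (i), or from \eqref{eqn:borel} if $\lambda_0=-1$. Let $V_1$ be the value at time $V_0$ of an independent driftless subordinator with L\'evy density $\nu$. Using independent unit exponentials, return $\psi_{\lambda_1}(E_i/V_1)$ for the variables in the cluster and $\psi_{\lambda_0}(E_j'/V_0)$ for the others. The resulting vector has CDF \eqref{eqn:nested}.

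For example, take $(\lambda_0,\lambda_1)=(-1,-2)$, the two cases that Pearse and Bondell extended to all dimensions. Then $m=q=1$ and $\nu(s)=e^{-s}\{I_0(s)-I_1(s)\}/s$, where $I_0$ and $I_1$ are modified Bessel functions.

\section{Discussion and conclusion}\label{sec:discussion}

Proposition~\ref{prop:necessary} and Theorems~\ref{thm:criterion} and \ref{thm:boundary} give an exact criterion for nesting in every dimension, for every pair of PD copulas. They show that complete monotonicity and concordance ordering do not guarantee nesting within this family. In practice, a hierarchical PD model should not be fitted under order constraints alone. For parameters below $-1$, adding the constraint $\lambda\le-4/3$ at the non-root forks is enough, and Theorem~\ref{thm:transition}(iii) shows that this constant is within $1/30$ of the best possible.

Three questions remain. We have not found $\Lambda$ in closed form. On the line $\lambda_0=-1$, we have not shown that the criterion changes only once between $-4/3$ and $-1.1$. Finally, apart from Theorem~\ref{thm:dimension_four}, we have not determined the largest cluster that a non-nestable pair can support.

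\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\section*{\Large Supplementary information}

Section~\ref{sec:reduction} reduces nestability and compatibility to properties of one function. Section~\ref{sec:wright} develops the identities for $W_m$. Section~\ref{sec:proofs} proves the results stated in the main text.

Throughout, $\gamma_j\equiv-\lambda_j$ and $h\equiv h_{\lambda_0,\lambda_1}$. For $\lambda_0,\lambda_1\le-1$, equation \eqref{eqn:phi} gives
\begin{equation}\label{eqn:hprime}
h'(t)=\frac{\gamma_1}{\gamma_0}\,\frac{x^{\gamma_1-\gamma_0}-x^{\gamma_1}}{1-x^{\gamma_1}},\qquad x=\psi_{\lambda_1}(t).
\end{equation}

\section{Reduction to a function of one variable}\label{sec:reduction}

\begin{lemma}\label{lem:sections}
If $(\lambda_0,\lambda_1)$ is compatible, then $\lambda_1\le-1$, and $t\mapsto C_{\lambda_0}(\psi_{\lambda_1}(t),v)$ is completely monotone for every $v\in(0,1)$.
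\end{lemma}

\begin{proof}
Since $C_{\lambda_1}$ is a copula in every dimension, $\lambda_1\le-1$. Fix $n$, and construct $U_i=\psi_{\lambda_1}(E_i/V)$ as in Section~\ref{sec:pd}. Then draw $Y$ from its conditional distribution given $(U_1,\dots,U_n)$ under the law in Definition~\ref{def:nestable}(b).

Let $F_n(t)$ be the proportion of indices $i$ with $U_i\le\psi_{\lambda_1}(t)$. Given $V$, these $n$ events are independent, each with probability $e^{-tV}$. Hence $\E|F_n(t)-e^{-tV}|\le1/(2\sqrt n)$. Also, $\E[F_n(t)1\{Y\le v\}]=C_{\lambda_0}(\psi_{\lambda_1}(t),v)$. It follows that
$$
\big|C_{\lambda_0}(\psi_{\lambda_1}(t),v)-\E[e^{-tV}1\{Y\le v\}]\big|\le\frac1{2\sqrt n}.
$$
For each $n$, the expectation is completely monotone in $t$. Letting $n\to\infty$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:reduction}
Let $\lambda_0,\lambda_1\le-1$. If $\lambda_0<-1$, then nestability and compatibility are each equivalent to $h$ being a Bernstein function. If $\lambda_0=-1$, then they are each equivalent to $e^{-h}$ being completely monotone.
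\end{lemma}

\begin{proof}
Let $V_0$ be the frailty of $C_{\lambda_0}$. The function \eqref{eqn:nested} equals
$$
\E\Big[\exp\Big\{-V_0\,h\Big(\sum_{i=1}^n\phi_{\lambda_1}(u_i)\Big)\Big\}\prod_{j=1}^le^{-V_0\phi_{\lambda_0}(v_j)}\Big].
$$
Under the stated condition on $h$, the function $e^{-V_0h}$ is almost surely completely monotone; for $\lambda_0=-1$, this is because $V_0$ is a positive integer by \eqref{eqn:borel}. It decreases from $1$ to $0$, so it is the Laplace transform of a probability distribution on $(0,\infty)$. Therefore, \eqref{eqn:nested} is a mixture of products of univariate CDFs. Its margins are uniform, so the pair is nestable, and hence compatible.

For the converse, put $f_s(t)\equiv\psi_{\lambda_0}(s+h(t))$ for $s>0$. If the pair is compatible, then $f_s$ is completely monotone by Lemma~\ref{lem:sections}.

Suppose that $\lambda_0<-1$. As $s\to\infty$, equation \eqref{eqn:phi} gives $\psi_{\lambda_0}(s)\sim\{\gamma_0(\gamma_0-1)s\}^{-1/(\gamma_0-1)}$ and $|\psi_{\lambda_0}'(s)|\sim\gamma_0\psi_{\lambda_0}(s)^{\gamma_0}$. So $|\psi'_{\lambda_0}(s)|$ is asymptotic to a multiple of a power of $s$, and
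\begin{equation}\label{eqn:limit}
\frac{\psi_{\lambda_0}(s)-f_s(t)}{|\psi'_{\lambda_0}(s)|}=\int_0^{h(t)}\frac{\psi'_{\lambda_0}(s+y)}{\psi'_{\lambda_0}(s)}\,\d y\longrightarrow h(t).
\end{equation}
The left-hand side is a Bernstein function of $t$, and hence so is $h$.

If $\lambda_0=-1$, then $\psi_{-1}(s)\sim e^{-s-1}$ by \eqref{eqn:borel}. Thus $f_s(t)/\psi_{-1}(s)\to e^{-h(t)}$, which is therefore completely monotone.
\end{proof}

\section{Identities for the Wright series}\label{sec:wright}

\begin{lemma}\label{lem:laplace}
Let $m>0$, $\gamma=1+1/m$, $t>0$, $x=\psi_{-\gamma}(t)$, and $p=\gamma(1+t/m)$. For every $q>0$,
\begin{equation}\label{eqn:LT}
\int_0^\infty e^{-pw}W_m(q,w)\,\d w=\frac{x^{q/m}}{1-x^\gamma},\qquad
\int_0^\infty e^{-pw}W_m(0,w)\,\d w=\frac{x^\gamma}{1-x^\gamma},
\end{equation}
and
\begin{equation}\label{eqn:powers}
x^{q/m}=\int_0^\infty e^{-pw}\,\frac qw\,W_m(q+1,w)\,\d w.
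\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta=p^{-m-1}/m$. Termwise integration shows that the first integral is
\begin{equation}\label{eqn:binomial}
p^{-q}\sum_{k=0}^\infty\binom{(m+1)k+q-1}{k}\zeta^k.
\end{equation}
By Stirling's formula, the series has radius of convergence $m^m/(m+1)^{m+1}$. This is the value of $\zeta$ at $t=0$, so \eqref{eqn:binomial} is analytic for $t>0$.

For small $\zeta$, the generalised binomial series \citep[eq.~(5.61)]{Graham1994} gives the sum as $B^q/(m+1-mB)$, where $B$ is the solution near $1$ of $B=1+\zeta B^{m+1}$. Now $t=\phi_{-\gamma}(x)$ can be rewritten as $p=x^{-1/m}(1+x^\gamma/m)$. Hence $B=1+x^\gamma/m$ for large $t$, and \eqref{eqn:binomial} equals $x^{q/m}/(1-x^\gamma)$. By analyticity, this holds for all $t>0$.

When $q=0$, the same calculation applies, except that the term $k=0$ is absent from \eqref{eqn:W}. Subtracting $1$ gives the second formula. Finally, comparing coefficients shows that
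$$
W_m(q,w)-W_m(q+m+1,w)=\frac qw\,W_m(q+1,w).
$$
Applying the first formula to both terms on the left gives \eqref{eqn:powers}.
\end{proof}

By \eqref{eqn:powers}, every positive power of $\psi_\lambda$ is completely monotone when $\lambda<-1$. This fact can also be read off from the proof of \citet[Thm~4.5]{Salazar2026}, which expands derivatives in powers of $x$ with positive coefficients. That method does not apply to \eqref{eqn:hprime}, whose expansion has coefficients of both signs.

\begin{lemma}\label{lem:sign}
Let $\lambda_1<\lambda_0\le-1$, with $m$ and $q$ as in \eqref{eqn:mq}. Then $h$ is a Bernstein function if and only if $\Delta_{m,q}\ge0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
Equations \eqref{eqn:hprime} and \eqref{eqn:LT} give the absolutely convergent integral
\begin{equation}\label{eqn:hLT}
h'(t)=\frac{\gamma_1}{\gamma_0}\int_0^\infty e^{-\gamma_1(1+t/m)w}\,\Delta_{m,q}(w)\,\d w,\qquad t>0.
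\end{equation}
Since $\Delta_{m,q}$ is continuous, the lemma follows from Bernstein's theorem and the uniqueness of Laplace transforms.
\end{proof}

We also need a normalised form of $\Delta_{m,q}$. Let $m\ge2$ be an integer, let $q\in(0,1]$, and write $\Psi\equiv\Gamma'/\Gamma$. For $k\ge1$, define
$$
a_k\equiv\frac1{m^kk!\,\Gamma(mk)},\qquad d_k(q)\equiv\frac1q\Big(1-\prod_{j=m}^{mk-1}\frac j{j+q}\Big),
$$
so that $d_1=0$. Also define
$$
r(q)\equiv\Big\{\frac{\Gamma(m+q)}{\Gamma(m)}\Big\}^{1/q}=\exp\int_0^1\Psi(m+qy)\,\d y,\qquad
\ell\equiv\frac{1-(r(q)/w)^q}{q}.
$$
Rearranging each term of \eqref{eqn:W} gives
\begin{equation}\label{eqn:S}
S\equiv\frac{\Gamma(m+q)}{q\,\Gamma(m)}\,w^{1-q}\Delta_{m,q}(w)
=\prod_{j=1}^{m-1}\Big(1+\frac qj\Big)+\sum_{k=1}^\infty a_kw^{(m+1)k}\{\ell-d_k(q)\}.
\end{equation}
If $Z_k$ is a sum of independent exponentials with rates $m,\dots,mk-1$, then $d_k(q)=\E\int_0^{Z_k}e^{-qy}\,\d y$. Hence $d_k$ extends to a non-negative, non-increasing, convex function on $[0,1]$, with
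\begin{equation}\label{eqn:dk}
d_k(0)=\sum_{j=m}^{mk-1}\frac1j,\qquad d_k(1)=1-\frac1k.
\end{equation}
Since $\Psi$ is concave, $\log r(q)$ is concave on $[0,1]$. Its endpoint values are given by $r(0)=e^{\Psi(m)}$ and $r(1)=m$.

\section{Proofs of results in the main text}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Lemma~\ref{lem:sections} gives $\lambda_1\le-1$. If $\lambda_0>-1$, then $\phi_{\lambda_0}(0)$ is finite, so $C_{\lambda_0}(\psi_{\lambda_1}(t),1/2)$ is zero for large $t$ and positive for small $t$. It is therefore not completely monotone, contrary to Lemma~\ref{lem:sections}. If $\lambda_0<\lambda_1$, then \eqref{eqn:hprime} shows that $h'(t)\to\infty$ as $t\to\infty$. So $h$ is not a Bernstein function, contrary to Lemma~\ref{lem:reduction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Combine Lemmas~\ref{lem:reduction} and \ref{lem:sign}.
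\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
Put $x=\psi_{c\lambda_1}(t)$ and $g(t)\equiv\phi_{\lambda_1}(x^c)$. By \eqref{eqn:phi},
$$
g'(t)=\frac{cx^{c-1}\phi'_{\lambda_1}(x^c)}{\phi'_{c\lambda_1}(x)}=c^2x^{c-1}.
$$
This is completely monotone by \eqref{eqn:powers}, so $g$ is a Bernstein function. Since $\psi_{\lambda_1}(g(t))=x^c$, equation \eqref{eqn:hprime} gives $h'_{c\lambda_0,c\lambda_1}=h'_{\lambda_0,\lambda_1}\circ g$. The right-hand side is completely monotone by Section~\ref{sec:cm}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
We use the series \eqref{eqn:S} for $w\le4$ and a contour integral for $w\ge4$.

\medskip\noindent\textit{Case 1: $0<w\le4$.} The concavity of $\Psi$ and the bound $\Psi'(y)=\sum_{j\ge0}(y+j)^{-2}\le1/(y-1/2)$ give
$$
\log r(q)\le\Psi(3+q/2)\le\Psi(3)+\log(1+q/5).
$$
Since $e^{\Psi(3)}=2.516\ldots$, we have $r(q)\le2.52(1+q/5)$. Bernoulli's inequality gives $\ell\ge1-r(q)/w$. Therefore,
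$$
S\ge S_*(q)\equiv1+\frac{3q}2+\sum_{k=1}^\infty a_kw^{4k}\Big\{1-d_k(q)-\frac{2.52(1+q/5)}w\Big\}.
$$
The function $S_*$ is concave on $[0,1]$, so it suffices to show that $S_*(0)$ and $S_*(1)$ are positive.

Put $b_k=6a_k$. Then $b_1=1$, $b_2=1/360$, $b_3=1/1088640$, and $b_{k+1}/b_k\le1/11880$ for $k\ge3$. For $j=0,1$, we have $6S_*(j)/w^3\ge A_j(w)-B_j(w)$, where
\begin{align*}
A_0(w)&\equiv\frac6{w^3}+w-2.52, & B_0(w)&\equiv\sum_{k\ge2}b_kw^{4k-4}\{2.52+(d_k(0)-1)w\},\\
A_1(w)&\equiv\frac{15}{w^3}+w-3.024, & B_1(w)&\equiv2.29\sum_{k\ge2}k\,b_kw^{4k-5}.
\end{align*}
For $j=0$ this is an equality. For $j=1$, it uses \eqref{eqn:dk} and $w(3.024-w/k)\le3.024^2k/4<2.29k$.

We have $d_2(0)=47/60$, $d_3(0)=341/280$, and $d_k(0)>1$ for $k\ge3$. It follows that every term of $B_0$ and $B_1$ is increasing and convex on $[0,4]$. For $k\ge3$ and $w\le4$, the ratio of term $k+1$ to term $k$ is at most $2\times256/11880<1/20$ in both series. Thus each series is at most its term $k=2$ plus $20/19$ times its term $k=3$.

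Let $L_j$ be the tangent to the convex function $A_j$ at $w=3$, so that
$$
L_0(w)=\tfrac29(4-w)+w-2.52,\qquad L_1(w)=\tfrac59(4-w)+w-3.024.
$$
Using also $\min_{w>0}(c/w^3+w)=\frac43(3c)^{1/4}$, we obtain the following values:
$$
\begin{array}{c|ccccc}
 & \min A_j & L_j(2.5) & B_j(2.5) & L_j(4) & B_j(4)\\ \hline
j=0 & >0.226 & >0.31 & <0.22 & 1.48 & <1.40\\
j=1 & >0.42 & >0.30 & <0.21 & 0.976 & <0.93
\end{array}
$$
On $(0,2.5]$, we have $A_j-B_j\ge\min A_j-B_j(2.5)>0$. On $[2.5,4]$, we have $A_j-B_j\ge L_j-B_j$, which is concave and positive at both endpoints. This completes Case~1.

\medskip\noindent\textit{Case 2: $w\ge4$.} Put $\tau=4w/3\ge16/3$ and $T(z)=(3z+z^{-3})/4$. Expanding $\exp(wz^{-3}/3)$ and applying Hankel's formula for $1/\Gamma$ to each term gives
$$
\Delta_{3,q}(w)=\frac1{2\pi i}\int e^{\tau T(z)}(z^{-q}-1)\,\d z.
$$
The contour comes from $-\infty$ below the negative axis, circles the origin anticlockwise, and returns above the axis. We take it to consist of the two sides of $(-\infty,-1]$ and the loop $z(u)=e^{-\delta(u)+iu}$, $-\pi\le u\le\pi$. Here $\delta$ is the even, $\pi/2$-periodic function given, for $|u|\le\pi/4$, by
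$$
e^{-4\delta(u)}=1-\tfrac43\sin^2u,\qquad\text{so that}\qquad\delta'(u)=\frac{\sin2u}{1+2\cos2u}.
$$
Thus $0\le\delta\le\frac14\log3$, and $|\delta'|\le1$ away from the four corners of the loop.

On $[0,\pi/4]$, direct substitution shows that $T(z(u))$ is real, with
\begin{equation}\label{eqn:T}
T(z(u))=e^{3\delta(u)}\cos u\cos2u\ge\frac{\cos2u}{\cos u}.
\end{equation}
The inequality holds because $(1-\frac43\sin^2u)^{3/4}\le\cos^2u$. Since $T(iz)=iT(z)$, the value $T(z(u))$ is purely imaginary on $[\pi/4,3\pi/4]$, and it equals $-T(z(\pi-u))$ on $[3\pi/4,\pi]$.

The two rays contribute $\pi^{-1}\sin(\pi q)\int_1^\infty e^{\tau T(-y)}y^{-q}\,\d y\ge0$. By conjugate symmetry of the loop, it follows that
\begin{equation}\label{eqn:contour}
\frac\pi q\,\Delta_{3,q}(w)\ge\int_0^\pi\im\big\{e^{\tau T(z(u))}G(u)\big\}\,\d u,
\end{equation}
where
$$
G(u)\equiv\frac{z(u)^{-q}-1}q\,z'(u)=\frac1q\int_{1-q}^1(u+i\delta)(1+i\delta')\,e^{-s\delta+isu}\,\d s.
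$$
We split the integral in \eqref{eqn:contour} into three parts.

First, let $u\in(0,\pi/4)$. The three factors in the last integrand have arguments in $[0,\pi/2]$, $[0,\pi/4]$, and $[0,\pi/4]$, respectively. Hence $\im G\ge0$, and we obtain a lower bound by keeping only $u\le\pi/6$. On that range,
$$
\tfrac23u\le\delta'\le u,\qquad\tfrac13u^2\le\delta\le\tfrac14\log\tfrac32<0.102.
$$
The lower bound on $\delta'$ follows from $(\sin y)/y\ge1-y^2/6\ge(1+2\cos y)/3$ for $0<y\le\pi/3$. For $s\in[0,1]$, we also have $\cos su\ge1-0.138s$ and $\sin su\ge3su/\pi$. The imaginary part of the integrand in $G$ is therefore
\begin{align*}
e^{-s\delta}\{(\delta+u\delta')\cos su+(u-\delta\delta')\sin su\}
&\ge u^2(1-0.102s)(1-0.138s+0.857s)\\
&\ge u^2(1+0.54s).
\end{align*}
The mean of $s$ over $[1-q,1]$ is at least $1/2$, so $\im G\ge1.27u^2$. By \eqref{eqn:T}, we have $T(z(u))\ge2\cos u-\sec u\ge1-1.6u^2>0$ on the same range. Put $a=1.6\times16/3=128/15$, and note that $\sqrt a\,\pi/6>3/2$. The first part is then at least
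$$
1.27\,e^{16/3}a^{-3/2}\int_0^{3/2}y^2e^{-y^2}\,\d y>\frac{1.27\times207.1\times0.349}{24.93}>3.68.
$$
Here, the integral equals $\frac{\sqrt\pi}4\operatorname{erf}(\frac32)-\frac34e^{-9/4}=0.34904\ldots$.

Second, for $u\ge\pi/4$, we have $|u+i\delta|\le u+\delta^2/(2u)\le u+0.05$, so
$$
|G(u)|\le(u+0.05)\sqrt{1+\delta'(u)^2}.
$$
By convexity, $\sqrt{1+y^2}\le1+(\sqrt2-1)y$ on $[0,1]$. Hence
$$
\int_0^{\pi/4}\sqrt{1+\delta'(u)^2}\,\d u\le\frac\pi4+\frac{(\sqrt2-1)\log3}4<0.9.
$$
On $[\pi/4,3\pi/4]$, we have $|e^{\tau T}|=1$, and $|\delta'|$ is symmetric about $\pi/2$. The absolute value of this part is therefore at most $1.8(\pi/2+0.05)<2.92$.

Third, \eqref{eqn:T} gives $T(z(y))\ge\cos2y\ge1-4y/\pi$ for $y\in[0,\pi/4]$. So the absolute value of the part over $[3\pi/4,\pi]$ is at most
$$
\sqrt2\,(\pi+0.05)\int_0^{\pi/4}e^{-\tau(1-4y/\pi)}\,\d y\le\frac{\sqrt2\,(\pi+0.05)\,\pi}{4\tau}<0.67.
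$$
The right-hand side of \eqref{eqn:contour} thus exceeds $3.68-2.92-0.67>0$, which completes Case~2.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
Use \eqref{eqn:S} with $m=4$ and $w=17r(q)/20$. Put $\varepsilon=1-q$, $c=\log(8/7)$, and $L=\log(20/17)$. Since $\log r$ is concave, with $r(1)=4$ and $r(0)=e^{\Psi(4)}>7/2$, we have $w\ge3.4\,e^{-c\varepsilon}$. Also,
$$
-\ell=\int_0^Le^{qy}\,\d y\ge e^{-L\varepsilon}\int_0^Le^y\,\d y=\tfrac3{17}e^{-L\varepsilon}.
$$
Hence every term of the sum in \eqref{eqn:S} is negative. We have $a_1=1/24$, $a_2=1/161280$, and $d_2(q)\ge1/2$. So the first two terms have total absolute value at least
\begin{align*}
\frac{3.4^5}{24}\,\frac3{17}\,e^{-(5c+L)\varepsilon}+\frac{3.4^{10}}{161280}\,\frac{23}{34}\,e^{-(10c+L)\varepsilon}
&\ge3.34\,e^{-0.84\varepsilon}+0.86\,e^{-1.5\varepsilon}\\
&\ge4.2\,e^{-\varepsilon}.
\end{align*}
The last step is Jensen's inequality, using $(3.34\times0.84+0.86\times1.5)/4.2<1$.

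On the other hand, $\sum_{j=1}^3\log(1+q/j)$ is concave in $q$, with value $\log4$ and slope $13/12$ at $q=1$. The product in \eqref{eqn:S} is therefore at most $4e^{-\varepsilon}$. It follows that $S\le-0.2\,e^{-\varepsilon}<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
Call $(\gamma_0,\gamma_1)$, with $1\le\gamma_0<\gamma_1$, \textit{admissible} if $h_{-\gamma_0,-\gamma_1}$ is a Bernstein function. By Lemma~\ref{lem:reduction}, admissibility implies nestability, and the two are equivalent when $\gamma_0>1$.

By Lemmas~\ref{lem:sign} and \ref{lem:three}, the pair $(4\rho/3,4/3)$ is admissible for every $\rho\in[3/4,1)$. Lemma~\ref{lem:scaling} then shows that a pair is admissible whenever $\gamma_1\ge4/3$ and $\gamma_0/\gamma_1\ge3/4$. If $\gamma_0/\gamma_1<3/4$, insert the points $(4/3)^j\gamma_0$, $j\ge1$, that lie below $\gamma_1$. Each consecutive pair in the resulting chain is admissible by the case just proved. The function $h$ is the composition of the corresponding Bernstein functions, so it is a Bernstein function. This proves part (i).

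For $\rho\le3/4$, set $\Lambda(\rho)=-4/3$. Every pair with $\lambda_0<-1$ and $\lambda_0/\lambda_1=\rho$ has $\lambda_1<-4/3$, and it is nestable by part (i).

For $\rho>3/4$, consider the set of $\gamma\ge1/\rho$ for which $(\rho\gamma,\gamma)$ is admissible. It contains $4/3$. It is closed, by Lemma~\ref{lem:sign} and the continuity of $\Delta_{m,q}(w)$ in $(m,q)$. By Lemma~\ref{lem:scaling}, it is therefore a closed half-line, which we write as $[-\Lambda(\rho),\infty)$. This half-line does not contain $5/4$: either $5/4<1/\rho$, or Lemma~\ref{lem:four} applies with $q=5(1-\rho)\in(0,1]$. Hence $-4/3\le\Lambda(\rho)<-5/4$. This proves the first assertion, and part (ii) follows from it and Theorem~\ref{thm:criterion}.

For part (iii), differentiating \eqref{eqn:W} with respect to $q$ gives
$$
\lim_{q\downarrow0}\frac{w\,\Delta_{m,q}(w)}q=1+\sum_{k=1}^\infty\frac{w^{(m+1)k}\{\log w-\Psi(mk)\}}{m^kk!\,\Gamma(mk)}.
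$$
Take $m=10/3$, which corresponds to $\lambda_1=-1.3$, and take $w=2.4$. We have
\begin{gather*}
\log2.4=0.8754\ldots,\qquad\Psi(10/3)=1.0465\ldots,\qquad\Psi(20/3)=1.8202\ldots,\\
\Gamma(10/3)=2.7781\ldots,\qquad\Gamma(20/3)=389.0\ldots.
\end{gather*}
Every term of the sum is negative, and the first two are less than $-0.81$ and $-0.21$. So the limit is negative. By Lemma~\ref{lem:sign}, the pair $(1.3\rho,1.3)$ is not admissible for $\rho$ close to $1$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trees}]
If every (parent, child) pair is nestable, then Lemma~\ref{lem:reduction} shows that the sufficient nesting condition of Section~\ref{sec:nac} holds. Conversely, attach $l$ leaves to a fork and $n$ leaves to one of its child forks. Setting all other variables to $1$ gives \eqref{eqn:nested}, which must then be a copula. The last assertion follows from Theorem~\ref{thm:transition}(i).
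\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimension_four}]
Put $y=\psi_{\lambda_1}(t)^{\gamma_1}$, $a=1-\gamma_0/\gamma_1$, and $b=1-1/\gamma_1$, so that $0<a\le b<1$. Then
$$
h'(t)=\frac{\gamma_1}{\gamma_0}\,\frac{y^a-y}{1-y},\qquad\frac{\d y}{\d t}=-\frac{\gamma_1^2\,y^{1+b}}{1-y}.
$$
Write $\kappa=y/(1-y)$ and $M=(y^{-a}-1)/a$. Since $M$ is increasing in $a$, we have $\log(1/y)\le M\le1/\kappa$. Differentiating twice gives
\begin{align*}
h''(t)&=-\frac{a\gamma_1^3}{\gamma_0}\,\frac{y^{a+b}}{(1-y)^2}\,(1-M\kappa)\le0,\\
h'''(t)&=\frac{a\gamma_1^5}{\gamma_0}\,\frac{y^{a+2b}}{(1-y)^3}\,\{a+b+3\kappa-M\kappa(1+b+3\kappa)\}.
\end{align*}

For part (i), the function is $\psi_{\lambda_0}(s+h(t))$, with $t=\phi_{\lambda_1}(u_1)+\phi_{\lambda_1}(u_2)$ and $s=\phi_{\lambda_0}(v)$. It is continuous on $[0,1]^3$ and has the boundary values of a copula. On $(0,1)^3$, its mixed third derivative is
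$$
\{\psi_{\lambda_0}'''(s+h)\,(h')^2+\psi_{\lambda_0}''(s+h)\,h''\}\,\phi_{\lambda_1}'(u_1)\,\phi_{\lambda_1}'(u_2)\,\phi_{\lambda_0}'(v)\ge0.
$$
Hence it is a copula.

For part (ii), suppose that the function is a copula. Its mixed derivative in $u_1,u_2,u_3$ is then non-negative, so $f_s(t)=\psi_{\lambda_0}(s+h(t))$ satisfies $f_s'''\le0$ for all $s>0$. The left-hand side of \eqref{eqn:limit} therefore has non-negative third differences in $t$. The convergence in \eqref{eqn:limit} requires only $\lambda_0<-1$, so $h$ also has non-negative third differences, and $h'''\ge0$.

Now take $y=1/31$, so that $\kappa=1/30$ and $M\ge\log31$. Since $a\le b<0.01$, the term in braces in $h'''$ is less than $0.12-(1.1\log31)/30<0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
With $x=\psi_{\lambda_1}(t)$, we have $e^{-h(t)}=xe^{1-x}$. By Lemma~\ref{lem:reduction}, nestability and compatibility are each equivalent to the complete monotonicity of $xe^{-x}$ as a function of $t$.

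Expand $xe^{-x}=\sum_{n\ge1}(-1)^{n-1}x^n/(n-1)!$, and apply \eqref{eqn:powers} with $q=mn$ to each term. The rearrangement is justified because the same expression with absolute values equals $xe^x$. With $\sigma=w/m$, we obtain
$$
xe^{-x}=\int_0^\infty e^{-pw}\,\frac mw\sum_{N=1}^\infty\frac{c_N\,w^{mN}}{\Gamma(mN+1)}\,\d w,\qquad
c_N=\sum_{n=1}^N\frac{(-1)^{n-1}n}{(n-1)!}\,\frac{\sigma^{N-n}}{(N-n)!}.
$$
The number $c_N$ is the coefficient of $\zeta^N$ in $\zeta(1-\zeta)e^{(\sigma-1)\zeta}$. Hence $c_1=1$ and $c_N=(\sigma-1)^{N-2}(\sigma-N)/(N-1)!$ for $N\ge2$, so the sum over $N$ is $H_m(w)$. The criterion now follows as in Lemma~\ref{lem:sign}. It holds for $\lambda_1\le-4/3$ by Theorem~\ref{thm:transition}(i).

If $-1.1\le\lambda_1<-1$, then $m\ge10$. Take $w=1.8m$. Then $c_2=-1/5$, and $c_N<0$ for all $N\ge2$. Since the remainder in Stirling's formula for $\log\Gamma$ is decreasing,
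$$
\frac{w^m\,\Gamma(m+1)}{\Gamma(2m+1)}\ge\frac{(0.45e)^m}{\sqrt2}\ge\frac{(0.45e)^{10}}{\sqrt2}>5.
$$
The term $N=2$ thus outweighs the term $N=1$, and $H_m(w)<0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:densities}]
For part (i), take $q=m$ in \eqref{eqn:powers} and substitute $w=ms/|\lambda|$. For part (ii), substituting $w=ms/\gamma_1$ in \eqref{eqn:hLT} gives $h'(t)=\int_0^\infty e^{-ts}s\,\nu(s)\,\d s$. Here $\nu\ge0$ by Lemma~\ref{lem:sign}. Integrating from $0$ to $t$ and using $h(0)=0$ gives the result.
\end{proof}

\end{document}
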